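# KL-optimal polynomial transport maps can freeze Markov chain Monte Carlo on nearly Gaussian targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transport map MCMC fits a triangular polynomial map to the target by convex optimization and applies a standard proposal in the transformed coordinates. We show that solving this optimization problem exactly can slow the sampler down exponentially. For every $\varepsilon>0$ we construct targets $e^{-V}$ on $\mathbb R^n$, with a fixed coordinate order and $\|\nabla^2V-I\|\le\varepsilon$ everywhere, on which every fixed total degree $p\ge2$ fails. Under the Kullback–Leibler optimal map, any Gaussian reference proposal with covariance at least $e^{-2cn}I$ has stationary acceptance rate at most $e^{-cn}$, where $c=c(\varepsilon,p)>0$ and $n$ is large. Isotropic random walk, Langevin and delayed rejection samplers have exponentially large autocorrelation times at every step size. The adaptive algorithm, with such a covariance floor, needs exponential time to sustain an inverse polynomial accuracy that plain random walk Metropolis sustains in polynomial time. The exponential scale is sharp for the acceptance rate.

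## 1. Introduction

The efficiency of a Metropolis–Hastings algorithm depends on the coordinates in which its proposals are made. Parno and Marzouk [13] proposed to learn these coordinates. Their sampler fits a lower triangular polynomial map from the target to a standard Gaussian by minimizing a Kullback–Leibler (KL) divergence, and it proposes moves in the Gaussian reference space. The fitting problem is convex, so its global optimum can be found.

They prove ergodicity for compact families of bi-Lipschitz maps and report large speedups with cubic maps. A natural improvement would be a quantitative guarantee. A modest one would say that, on well-conditioned log-concave targets, a fully trained map costs at most a polynomial factor compared with no map at all. This paper shows that even that statement is false, for every nonlinear degree and for condition numbers arbitrarily close to one.

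Linear preconditioning is comparatively well understood. Random walk Metropolis has spectral gap at least of order $1/(\kappa n)$ at condition number $\kappa$ [1]. The lower bounds of [12] for Metropolized gradient methods are polynomial in $\kappa$ and $n$. Hird and Livingstone [9] show that a diagonal preconditioner can increase $\kappa$, and [10] quantifies the benefit of learning a linear preconditioner. When the Hessian is close to the identity, whitening changes the bound of [1] by only a constant factor.

For nonlinear maps, the closest work is that of Grenioux et al. [8]. They find experimentally that local proposals in the reference space tolerate imperfect maps on unimodal targets. They also prove that the exact map to a well-separated mixture has a large bi-Lipschitz constant, complementing the topological obstruction of [6]. Other known difficulties are the exploding inverses of neural flows [4] and the failure of samplewise constraints to ensure monotonicity [3]. Our examples involve no multimodality, no optimization error and no loss of invertibility.

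We prove three results.

* One sequence of nearly Gaussian targets makes the optimal map of every fixed degree $p\ge2$ exponentially slow, for all the reference proposals tested in [13] (Theorem 4.2). The identity map, the optimal affine map and the exact transport all give a random walk gap of order $1/n$ on these targets.
* If proposal covariances are not exponentially small, the adaptive algorithm defeats itself. Accurate averages produce a nearly optimal map, which stops the chain from reaching new typical points (Theorem 4.3).
* Random walk steps of size $e^{-Cn}$ are accepted at a constant rate on every nearly Gaussian target (Proposition 4.4). The worst-case usable step size is therefore $e^{-\Theta(n)}$.

The mechanism comes from the total-degree basis. A map of degree $p$ can shift a coordinate by an earlier statistic of degree $p$. It can also shift such a statistic by an earlier coordinate. Shifting one such statistic by another would require degree $2p-1$. The fitted map therefore behaves like a Gaussian regression with missing regressors, that is, a KL-optimal sparse inverse Cholesky factor [14].

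Incomplete factorizations are known to allow unstable triangular solves [7]. We produce such an instability arbitrarily near the identity, using the classical logarithmic growth of triangular truncation [11], and embed it exactly in a strongly log-concave density.

Section 2 describes the maps and samplers. Section 3 constructs the targets, and Section 4 proves the bounds. The lemmas are proved in the appendices.

## 2. Polynomial maps and map-based proposals

### 2.1. Targets

For $0<\varepsilon\le1/2$, let $\mathcal C(\varepsilon)$ be the class of probability densities $e^{-V}$, in any dimension, with $V\in C^2$ and $\|\nabla^2V-I\|\le\varepsilon$ in operator norm. These densities are super-exponentially light, as assumed in [13]. Their covariances lie between $\frac23I$ and $2I$, and their Lipschitz functions have dimension-free Gaussian concentration [2].

Our baseline is [1, Theorem 1]. If $\alpha I\preceq\nabla^2V\preceq\beta I$, random walk Metropolis with proposal variance $1/(2\beta n)$ has spectral gap at least a universal constant times $\alpha/(\beta n)$. This gives a gap of order $1/n$ on $\mathcal C(1/2)$, both before and after whitening.

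We write $\mathcal P_k$ for the polynomials of total degree at most $k$, $\gamma$ for the standard Gaussian measure, and $\mathrm{He}_j$ for the Hermite polynomials. The norm $\|\psi\|$ of a function is its $L^2$ norm, and
$$\|a\|_{C^2}=\sup\big(|a|+|\nabla a|+\|\nabla^2a\|\big).$$
Constants $C$ may change from line to line but never depend on $n$.

### 2.2. Optimization objective

Fix $\lambda_{\min}\in(0,1/2]$. The *optimal map of degree $p$* for $\pi$ is the triangular map $T$ whose $i$th component solves
$$\min_f\ \mathbb E_\pi\big[\tfrac12f^2-\log\partial_if\big],\qquad f\in\mathcal P_p(\theta_1,\dots,\theta_i),\quad \partial_if\ge\lambda_{\min}.\tag{2.1}$$
It minimizes $D_{\rm KL}(T_\sharp\pi\,\|\,\gamma)$ over this class. For $\pi\in\mathcal C(1/2)$ the objective is strictly convex and, by Lemma A.1(a), coercive. Hence $T$ exists and is unique, and the constraint makes it a diffeomorphism.

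Every $K_U$ steps, the adaptive algorithm [13, Algorithm 1] uses the states $\theta^{(1)},\dots,\theta^{(k)}$ visited so far to solve
$$\min_f\ \frac{k_R}{k}|f-\theta_i|_{\rm c}^2+\frac1k\sum_{j\le k}\big[\tfrac12f^2-\log\partial_if\big](\theta^{(j)}).\tag{2.2}$$
Here $|\cdot|_{\rm c}$ is the Euclidean norm of the monomial or Hermite coefficients, and the constraint is imposed only at the samples.

**Definition 2.1.** A component $T_i\in\mathcal P_p$ is *calibrated* for $\pi$ if $T_i=c_i\theta_i+f_i(\theta_1,\dots,\theta_{i-1})$ with a constant $c_i\ge1$, and
$$\mathbb E_\pi[T_i\psi]=c_i^{-1}\,\mathbb E_\pi[\partial_i\psi]\qquad\text{for all }\psi\in\mathcal P_p(\theta_1,\dots,\theta_i).\tag{2.3}$$
A map is calibrated if all its components are.

A calibrated map has orthonormal components and a polynomial inverse. A calibrated component remains calibrated when independent coordinates are added to the target.

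**Lemma 2.2 (Calibration implies optimality).** *Let $\pi\in\mathcal C(1/2)$ be a centered density on $\mathbb R^n$, and let $T_i$ be calibrated, with coefficients bounded independently of $n$. Then $T_i$ solves (2.1).*

*Moreover, there is a $C$ with the following property. If the sample moments of degree at most $2p$ have errors at most $\eta\le n^{-C}$, then the coefficients of the solution of (2.2) are within $n^C(\eta+k_R/k)$ of those of $T_i$.*

### 2.3. Proposals

A *map-based step* draws at most $n$ candidates in succession, and then moves to one of them or stays put. Each candidate is obtained by drawing $r'\sim N(\mu,\Sigma)$ and solving $T_i(\theta')=r_i'$ for $i=1,\dots,n$ in turn. The parameters $\mu,\Sigma$ may depend arbitrarily on the past. If a fitted component is not monotone, any deterministic rule may select among the roots of its scalar equation or discard the candidate.

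With $r=T(\theta)$, the *standard proposals* are:

* the random walk $N(r,\sigma^2I)$;
* the Langevin proposal $N\big(r+\frac{\sigma^2}2\nabla\log(T_\sharp\pi)(r),\sigma^2I\big)$;
* the independence proposal $N(0,I)$.

All four map-based samplers tested in [13] use one or two standard proposals per step.

## 3. Construction of the targets

We first build a Gaussian regression that amplifies a perturbation by a large factor. We then embed it in a nearly Gaussian density of fixed dimension, called a *module*. Finally, we link many modules so that their amplification factors multiply.

### 3.1. An unstable Gaussian regression

Let $L\sim N(0,I_{2N})$ and $S=FL+Z$, where $F\in\mathbb R^{N\times2N}$ and $Z\sim N(0,I_N)$ is independent of $L$. Order the variables as
$$L_1,S_1,\dots,L_N,S_N,L_{N+1},\dots,L_{2N}.$$
Let the linear form $U_i(L,S)$ be the residual of the regression of $L_i$ on all earlier variables, scaled to unit variance. Its coefficient $c_i$ on $L_i$ is at least one. In contrast, we regress $S_k$ only on the earlier $L$'s.

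For $\iota\le N$ and $v\in\mathbb R^N$, let $G_\iota(v)$ be the value of $L_N$ in the solution of the triangular system
$$U_k(L,S)=\delta_{k\iota},\qquad S_k=v_k\sum_{i\le k}F_{ki}L_i,\qquad k=1,\dots,N.\tag{3.1}$$
This is a polynomial in $v$.

**Lemma 3.1 (Linear amplification).** *For all $\eta_0,K>0$ there are $N$, $F$ and $\iota$ such that $\|F\|\le\eta_0$ and $|G_\iota(1,\dots,1)|\ge K$.*

### 3.2. Embedding the regression in a polynomial map

Fix $p\ge2$. Replace each $S_k$ in the ordering by $M$ groups $w_{k1},\dots,w_{kM}$ of $p$ coordinates each. Write a group as $w=(x_1,\dots,x_{p-1},y)$, and put $\bar x=x_1\cdots x_{p-1}$. Define
$$S_k=\frac1{\sqrt M}\sum_{j}\bar x_{kj}y_{kj},\qquad b_k=\frac1{\sqrt M}\sum_{i\le k}F_{ki}L_i,\qquad\tau_k=\frac{(FL)_k}{\sqrt M}.$$
The module map $T^\circ$ acts on the three kinds of coordinates by
$$L_i\mapsto U_i(L,S),\qquad x\mapsto x,\qquad y_{kj}\mapsto y_{kj}-b_k\bar x_{kj}.\tag{3.2}$$
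It is triangular and has degree at most $p$. Put $u=L_N$, and let $\iota$ also denote the position of $L_\iota$ in the module.

Suppose that $T^\circ(X)-T^\circ(\tilde X)=te_\iota$. Then $X$ and $\tilde X$ have the same $x$ coordinates. The differences of their $L$'s and $S$'s are $t$ times the solution of (3.1), with $v_k=M^{-1}\sum_j\bar x_{kj}^2$. Therefore
$$u(X)-u(\tilde X)=G(X)\,t,\qquad\text{where } G(X):=G_\iota(v).\tag{3.3}$$

**Lemma 3.2 (Modules).** *For all $p\ge2$, $\varepsilon\in(0,1/2]$ and $K>0$ there are $N,F,\iota,M$ and a centered $\nu\in\mathcal C(\varepsilon)$ such that $T^\circ$ is calibrated for $\nu$, $\mathbb E_\nu\log|G|\ge K$, and*
$$\mathbb E_\nu[\mathrm{He}_j(u)\psi]=0\qquad\text{if }\deg\psi<j\text{ and }j+\deg\psi\le2p.\tag{3.4}$$

### 3.3. Linking the modules

Append independent standard normal coordinates $z_0,\dots,z_{p-1}$ to the module, and let $T^\circ$ act on them as the identity. We keep the name $\nu$ for the enlarged law. For $\rho\in(0,1)$, put
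$$q=u\,z_1\cdots z_{p-1},\qquad\Gamma=\rho\,G\,z_1\cdots z_{p-1}.$$
The *chain map* on $\ell$ modules $X_1,\dots,X_\ell$ applies $T^\circ$ to each module, with one change. For $g\ge2$, component $\iota$ of module $g$ is replaced by
$$\frac{T^\circ_\iota(X_g)-\rho\,q(X_{g-1})}{\sqrt{1-\rho^2}}.\tag{3.5}$$

**Lemma 3.3 (Chains).** *For all $p\ge2$ and $\varepsilon\in(0,1/2]$ there are $\rho$ and a module with $\mathbb E_\nu\log|\Gamma|>\log4$ such that the following holds for every $\ell$. The chain map is calibrated for a density in $\mathcal C(\varepsilon)$ under which the odd-numbered modules are i.i.d. with law $\nu$, as are the even-numbered modules.*

Fix $\varepsilon$, and let $d_p$ be the dimension of this module. We define $\pi_n$ as a product. For each $p\ge2$ it contains one chain of $\ell_p=\lfloor2^{-p}n/d_p\rfloor$ modules, and these chains are followed by enough independent standard normal coordinates to reach dimension $n$.

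The density $\pi_n$ is centered and belongs to $\mathcal C(\varepsilon)$. Let $T$ be its optimal map of degree $p$. By Lemma 2.2, $T$ equals the chain map on the coordinates $I_p$ of the $p$th chain, and $T_n(\theta)=\theta_n$.

## 4. Analysis of the samplers

### 4.1. Geometry of the pushforward

The inverse of the chain map multiplies a perturbation by $\Gamma$ at each module. Consequently $T_\sharp\pi_n$ concentrates on an exponentially thin set, which Gaussian proposals miss. This persists under small changes to the map.

**Lemma 4.1 (Proposals miss the typical set).** *Fix $\varepsilon\in(0,1/2]$ and $p\ge2$. There are $c,C_0>0$ and, for all large $n$, closed sets $A_0,A\subset\{\sqrt n/2\le|\theta|\le2\sqrt n\}$ with*
$$\pi_n(A_0)\ge1-e^{-3cn},\qquad\pi_n(A)\ge1-1/n,$$
*such that every candidate $\theta'$ drawn with $\Sigma\succeq e^{-2cn}I$ satisfies the following.*

*(a) If the map is $T$, then $\mathbb P(\theta'\in A_0)\le e^{-2cn}$.*

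*(b) If the map is triangular of degree $p$, and the coefficients of its components in $I_p$ are within $n^{-C_0}$ of those of $T$, then $\mathbb P(\theta'\in A)\le e^{-2cn}$.*

Only the ball of radius $2\sqrt n$ enters the proof. Modifying the map outside a larger ball, as in [13], therefore does not remove the obstruction.

### 4.2. MCMC with the optimal map

By the integrated autocorrelation time of a function we mean its asymptotic variance divided by its stationary variance.

**Theorem 4.2 (Exponential slowdown).** *Fix $\varepsilon\in(0,1/2]$, and let $\pi_n\in\mathcal C(\varepsilon)$ be the targets of Section 3.3. For every $p\ge2$ there is $c>0$ such that the following holds for all large $n$. Let $P$ be a $\pi_n$-invariant kernel that makes map-based steps with the optimal map of degree $p$.*

*(a) If all candidates have $\Sigma\succeq e^{-2cn}I$, the stationary probability of moving is at most $e^{-cn}$.*

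*(b) Suppose that $P$ is reversible and each stage uses a standard proposal, with an arbitrary fixed step size. Then the spectral gap is at most $e^{-cn/3}$, and $\theta_n$ has integrated autocorrelation time at least $e^{cn/3}$.*

*Proof.* Let $\theta\sim\pi_n$, and let $\theta^+$ be the next state, which also has law $\pi_n$. If a candidate with $\Sigma\succeq e^{-2cn}I$ is accepted, then either $\theta^+\notin A_0$ or some such candidate lies in $A_0$. By Lemma 4.1(a), this has probability at most
$$e^{-3cn}+ne^{-2cn}\le e^{-cn}.$$
This proves (a).

For (b), consider $\mathbb E(\theta_n^+-\theta_n)^2$. By the bound above and Cauchy–Schwarz, stages with $\sigma\ge e^{-cn}$ contribute at most $Ce^{-cn/2}$.

The coordinate $r_n=\theta_n$ is an independent standard normal under $T_\sharp\pi_n$. A stage with $\sigma<e^{-cn}$ thus proposes to change it by $\sigma\xi$ or by $\sigma\xi-\sigma^2\theta_n/2$, where $\xi\sim N(0,1)$. These stages contribute at most $2ne^{-2cn}$.

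The lag-one autocorrelation $\varrho$ of $\theta_n$ therefore satisfies $1-\varrho\le e^{-cn/3}$. The spectral gap is at most $1-\varrho$. By the spectral theorem and Jensen's inequality, the autocorrelation time is at least $(1+\varrho)/(1-\varrho)$. ∎

### 4.3. The adaptive algorithm

The adaptive chain never uses exactly the optimal map, so it needs a separate argument. Let $\mathcal F$ consist of the monomials of degree at most $2p$ and the indicator of the set $A$ in Lemma 4.1. Put
$$\mathrm{err}(k)=\max_{f\in\mathcal F}\Big|\frac1k\sum_{j\le k}f(\theta^{(j)})-\mathbb E_{\pi_n}f\Big|.$$
Call a run *$\eta$-accurate at time $K$* if $\mathrm{err}(k)\le\eta$ for all $K\le k\le3K$.

**Theorem 4.3 (Accuracy cannot be sustained).** *Fix $\varepsilon\in(0,1/2]$ and $p\ge2$. There are $c,C_1,C_2>0$ such that the following holds for all large $n$.*

*(a) Run the adaptive algorithm of degree $p$ on $\pi_n$, from any initial state and map. Allow any acceptance rule and any map-based steps with $\Sigma\succeq e^{-2cn}I$. With probability at least $1-e^{-cn/2}$, the run is not $n^{-C_1}$-accurate at any time $K$ with*
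$$\max(K_U,\,k_Rn^{C_1})\le K\le e^{cn}.$$

*(b) Stationary random walk Metropolis with variance $1/(3n)$ and no map is $n^{-C_1}$-accurate at any given $K\ge n^{C_2}$, with probability at least $1-1/n$.*

*Proof.* (a) Call a map *trained* if it satisfies the hypothesis of Lemma 4.1(b). Outside an event of probability $3e^{cn}\cdot ne^{-2cn}\le e^{-cn/2}$, no candidate drawn with a trained map in the first $3e^{cn}$ steps lies in $A$. We work outside this event.

Suppose that the run is accurate at such a $K$. Every map used in steps $2K,\dots,3K-1$ was fitted to the first $k$ states for some $k\in[K,3K]$. For $C_1$ large, Lemma 2.2 shows that all these maps are trained. Each of $\theta^{(2K+1)},\dots,\theta^{(3K)}$ therefore lies outside $A$ or equals $\theta^*:=\theta^{(2K)}$.

By accuracy, at most $3K(1/n+n^{-C_1})\le K/4$ of the first $3K$ states lie outside $A$. Hence $\theta^*\in A$, and at least a quarter of the first $3K$ states equal $\theta^*$. Their empirical second-moment matrix then has norm at least $|\theta^*|^2/4\ge n/16$. Accuracy bounds the same norm by $2+n^{1-C_1}$, a contradiction.

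(b) The functions in $\mathcal F$ have uniformly bounded variances, and the spectral gap is at least of order $1/n$. Every centered sum over $j$ consecutive steps thus has variance at most $Cnj$. The Rademacher–Menshov inequality [15] then bounds the expected squared maximum of the first $3K$ partial sums by $CnK\log^2(6K)$. Markov's inequality and a union bound over the polynomially many functions in $\mathcal F$ finish the proof. ∎

### 4.4. Sharpness of the exponential scale

**Proposition 4.4.** *There is $C=C(p,\lambda_{\min})$ such that, for every $n\ge2$ and $\pi\in\mathcal C(1/2)$ on $\mathbb R^n$, random walk Metropolis with the optimal map of degree $p$ and $\sigma\le e^{-Cn}$ has stationary acceptance rate at least $1/2$.*

*Proof.* The objective (2.1) is at most one at $f=\theta_i-\mathbb E\theta_i$. By Lemma A.1(a), it is always at least $\frac12\|f\|^2-\log(C\|f\|)$. Hence $\|T_i\|\le C$.

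Put $Q=\sum_iQ_{T_i}$, in the notation of that lemma. Then $\mathbb EQ\le Cn$, and also $\mathbb E|\nabla V|^2=\mathbb E\Delta V\le2n$. With probability at least $0.9$, both $Q$ and $|\nabla V|^2$ are at most $Cn$ at $\theta\sim\pi$. Since $|\nabla Q|\le2Q$ and $\nabla V$ is Lipschitz, such bounds then hold throughout the unit ball about $\theta$.

On this ball, the arithmetic–geometric mean inequality bounds the product of the $n-1$ largest singular values of $\nabla T$ by $C^n$. As $\det\nabla T\ge\lambda_{\min}^n$, we obtain $\|(\nabla T)^{-1}\|\le e^{C'n}$. Moreover, $V+\sum_i\log\partial_iT_i$ is $Cn$-Lipschitz on the ball.

With probability at least $0.9$ we have $|r'-r|\le4\sigma\sqrt n$. For $C$ large and $\sigma\le e^{-Cn}$, the preimage of the segment $[r,r']$ then stays in the ball and has length at most $4\sigma\sqrt n\,e^{C'n}$. The acceptance probability is consequently at least $0.9$, and $0.9^3>1/2$. ∎

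## 5. Conclusions

The ergodicity theorem of [13] cannot be upgraded to a polynomial efficiency guarantee under bounds on the Hessian alone. Exact optimization and unlimited training data do not help. Neither does any fixed increase in the degree.

The examples also separate two conditions that [13] treats as equivalent. The chain map has diagonal derivatives at least one, yet its inverse has an exponentially large derivative at typical points. Neither the KL objective nor the diagonal constraint prevents this growth.

The results are asymptotic, and the constant $c$ from the proof is very small. They concern total-degree bases in a prescribed coordinate order. We have not treated adaptive orderings, multistep Hamiltonian proposals, or anisotropic covariances with exponentially small eigenvalues.

## Appendix A. Polynomials under nearly Gaussian measures

We use two inequalities of Carbery and Wright [5]. Under any log-concave probability measure, in any dimension, a nonzero $\psi\in\mathcal P_k$ satisfies
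$$\|\psi\|_{L^4}\le C_k\|\psi\|,\qquad\mathbb P\big(|\psi|\le t\|\psi\|\big)\le Ck\,t^{1/k}.\tag{A.1}$$
We also use the elementary bound
$$\|\nabla^2\log(1+a)\|\le4\|a\|_{C^2}\qquad\text{if }\|a\|_{C^2}\le1/2.\tag{A.2}$$
For a polynomial $\psi$, let $Q_\psi=\sum_{j\ge0}|\nabla^j\psi|^2$, with Frobenius norms.

**Lemma A.1.** *Let $\pi\in\mathcal C(1/2)$ on $\mathbb R^n$, $n\ge2$, and let $\psi\in\mathcal P_k$. The constants below depend only on $k$.*

*(a) We have $|\nabla Q_\psi|\le2Q_\psi$, $\|\nabla^2Q_\psi\|\le4Q_\psi$ and $\mathbb EQ_\psi\le C\|\psi\|^2$.*

*(b) If $\pi$ is centered, the coefficients of $\psi$ are at most $n^C\|\psi\|$ in absolute value.*

*(c) There is a function $a$ with $\|a\|_{C^2}\le C\|\psi\|$ and $\mathbb E[a\phi]=\mathbb E[\psi\phi]$ for all $\phi\in\mathcal P_k$.*

*Proof.* (a) The pointwise bounds follow by differentiation and Cauchy–Schwarz. For the last bound, we show by induction on $k$ that $\|\nabla\psi\|^2\le2k\|\psi\|^2$. Let $\mathcal L=\Delta-\nabla V\cdot\nabla$. The integrated Bochner identity and the induction hypothesis give
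$$\|\mathcal L\psi\|^2=\mathbb E|\nabla^2\psi|^2+\mathbb E[\nabla\psi\cdot\nabla^2V\,\nabla\psi]\le2k\|\nabla\psi\|^2.$$
Combining this with $\|\nabla\psi\|^2=-\mathbb E[\psi\mathcal L\psi]\le\|\psi\|\|\mathcal L\psi\|$ completes the induction. Iteration bounds the higher derivatives.

(b) By Markov's inequality, some point has $|\theta|^2\le8n$ and $Q_\psi(\theta)\le C\|\psi\|^2$. Expand $\psi$ about that point.

(c) We use a truncate-and-iterate argument familiar from harmonic analysis. Take $\|\psi\|=1$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Put $a_1=\psi\,\chi(Q_\psi/\lambda^2)$. By (a), $\|a_1\|_{C^2}\le C\lambda$. By (A.1) and (a),
$$\|\psi-a_1\|\le\|\psi\|_{L^4}\,\mathbb P(Q_\psi>\lambda^2)^{1/4}\le\tfrac12$$
for some $\lambda=\lambda(k)$. Repeat the construction with the orthogonal projection of $\psi-a_1$ onto $\mathcal P_k$, and continue. The resulting series converges geometrically in $C^2$, and its sum has the required moments. ∎

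**Proof of Lemma 2.2.** Write a feasible function as $f=T_i+\psi$. Since $\log(1+t)\le t$,
$$\big[\tfrac12f^2-\log\partial_if\big]-\big[\tfrac12T_i^2-\log c_i\big]\ge\tfrac12\psi^2+T_i\psi-c_i^{-1}\partial_i\psi.$$
By (2.3), the right side has expectation $\frac12\|\psi\|^2$. This proves the first claim.

The right side has degree at most $2p$. By Lemma A.1(b), its sample average is at least $\frac12\|\psi\|^2-n^C\eta(\|\psi\|^2+\|\psi\|)$. By convexity, the penalty in (2.2) decreases by at most $n^C(k_R/k)\|\psi\|$ when $T_i$ is replaced by $f$. Since $T_i$ is feasible for (2.2), the minimizer satisfies $\|\psi\|\le n^C(\eta+k_R/k)$. Apply Lemma A.1(b) again. ∎

## Appendix B. Proofs for the construction

### B.1. Proof of Lemma 3.1

In this subsection $\pi$ denotes the number. Choose $\eta\in(0,1/2]$ with $\kappa\eta\le\eta_0$, where $\kappa=(1-\eta^2)^{-1/2}$. Choose $\lambda\in(0,1)$ so that
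$$f(z)=-\frac\eta\pi\log(1-\lambda z)=\sum_{h\ge1}f_hz^h$$
satisfies $f(1)>\pi$. The function $\alpha(\omega)=\operatorname{Im}f(e^{\mathrm i\omega})$ is odd, nonnegative on $[0,\pi]$, and bounded by $\eta/2$.

Let $\Phi$ be the antisymmetric $N\times N$ Toeplitz matrix with $\Phi_{kl}=f_{k-l}$ for $k>l$. Its symbol is $2\mathrm i\alpha$, so $\|\Phi\|\le\eta$. Set
$$F=\kappa\big[\,\Phi,\ (\eta^2I-\Phi\Phi^\top)^{1/2}\,\big].$$
Then $\|F\|=\kappa\eta$ and $\operatorname{Cov}(S)=\kappa^2I$.

*The regression residuals.* Put $Y_k=L_k+\mathrm iS_k/\kappa$ for $k\le N$. Then
$$\mathbb E[Y_kY_l]=0,\qquad \mathbb E[Y_k\bar Y_l]=2(\delta_{kl}+\mathrm i\Phi_{kl}).$$
Thus $(Y_k)$ is a segment of a stationary circular Gaussian sequence with spectral density $2(1-2\alpha)$.

Let $H$ be analytic near the closed unit disk, with $H(0)$ real and $\operatorname{Re}H=\frac12\log(1-2\alpha)$ on the circle. Write $W=e^{-H}=\sum_hW_hz^h$. Then $W_0>0$, and $|W_h|\le C\beta^h$ for some $\beta<1$.

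The sequence $\zeta_k=\sum_{h\ge0}W_hY_{k-h}$ is white. Since $1/W$ is also analytic, each $Y_l$ is a combination of $\zeta_l,\zeta_{l-1},\dots$. Hence $\zeta_k$ is independent of $(Y_l)_{l<k}$.

The linear form $\tilde U_k=W_0^{-1}\operatorname{Re}\sum_{h<k}W_hY_{k-h}$ equals $L_k$ plus a combination of earlier variables. It differs from $W_0^{-1}\operatorname{Re}\zeta_k$ by $O(\beta^k)$ in $L^2$. Its projection onto the earlier variables, which is $\tilde U_k-U_k/c_k$, therefore has norm $O(\beta^k)$.

The covariance of $(L_k,S_k/\kappa)_{k\le N}$ is at least $(1-\eta)I$. It follows that the $c_k$ are bounded, and that the coefficient vectors of $\tilde U_k$ and $U_k/c_k$ differ by $O(\beta^k)$. These bounds are uniform in $N$.

*An unstable root.* For $x\in[0,1)$, put $\vartheta(x)=\operatorname{Im}H(x)$. The Schwarz integral formula, applied to $H$ and to $\mathrm if$, gives
$$\vartheta(x)=\frac1\pi\int_0^\pi\frac{x\sin\omega}{|e^{\mathrm i\omega}-x|^2}\operatorname{artanh}(2\alpha)\,d\omega\ \ge\ \frac1\pi\int_0^\pi\frac{x\sin\omega}{|e^{\mathrm i\omega}-x|^2}\,2\alpha\,d\omega=f(x).$$
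So $\vartheta$ takes the value $\pi$ in $(0,1)$. The function
$$\operatorname{Re}\big[W(1+\mathrm if)\big]=|W|\,(\cos\vartheta+f\sin\vartheta)$$
is positive at $0$ and negative where $\vartheta=\pi$. It therefore has a zero $z\in(0,1)$.

*A growing solution.* Consider the deterministic vector with $L_k=z^{-k}$ and $S_k=\sum_{i\le k}F_{ki}L_i$, for $k\le N$. For this vector,
$$Y_k=(1+\mathrm if(z))z^{-k}+O(1).$$
The choice of $z$ gives $\tilde U_k=O(1)$, and hence $U_k=O(1+(\beta/z)^k)$. By linearity, $z^{-N}=\sum_{k\le N}G_k(1,\dots,1)\,U_k$. Consequently
$$\max_{k\le N}|G_k(1,\dots,1)|\ge\frac1{CN\max(z,\beta)^N},$$
which tends to infinity with $N$. ∎

### B.2. Proof of Lemma 3.2

We first specify moments that satisfy (2.3), and then find a density with these moments.

*Step 1: the moments.* Call a monomial in one group $w$ *even* if all $p$ exponents are even, *odd* if all are odd, and *mixed* otherwise. With $s=\bar xy$, the odd monomials are the products $se$ with $e$ even.

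Define a linear functional $\Lambda_{b,\tau}$ on $\mathcal P_{2p}(w)$. It vanishes on mixed monomials. For even $e=e_0(x)y^{2m}$, set
$$\Lambda_{b,\tau}(e)=\mathbb E_\gamma[e_0]\prod_{j=1}^m(2j-1+b^2),\qquad\Lambda_{b,\tau}(se)=\tau\,\Lambda_{b,\tau}(e),$$
with the single exception $\Lambda_{b,\tau}(s^2)=1+\tau^2$. Note that $\Lambda_{0,0}=\mathbb E_\gamma$. For a module monomial $\psi=\phi(L)\prod\psi_{kj}(w_{kj})$ of degree at most $2p$, put
$$\Lambda(\psi)=\mathbb E_{L\sim\gamma}\Big[\phi(L)\prod_{k,j}\Lambda_{b_k,\tau_k}(\psi_{kj})\Big].\tag{B.1}$$
The integrand is a polynomial in $L$ of degree at most $\deg\psi$, so $\Lambda$ satisfies (3.4). All its first moments vanish.

*Step 2: calibration.* We verify (2.3) for $\Lambda$ on monomials $\psi$ of degree at most $p$ in the permitted variables.

For an $x$ component, the identity is Gaussian integration by parts, because $\Lambda_{b,\tau}=\mathbb E_\gamma$ on polynomials in $x$ alone.

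For the component $y_{kj}$, write $\psi_0=\psi_{kj}$ and
$$D=\Lambda_{b,\tau}\big(y\psi_0-b\bar x\psi_0-\partial_y\psi_0\big).$$
The exceptional monomial $s^2$ does not occur here, since all degrees are below $2p$. By parity and $\deg\psi_0\le p$, $D$ vanishes unless $\psi_0=\bar x$ or $\psi_0=ye$ with $e$ even. In these two cases, respectively,
$$D=\tau-b,\qquad D=-b(\tau-b)\Lambda_{b,\tau}(e).$$
In both cases the other group factors have degree below $p$, so none is odd. Their values depend only on $b_1,\dots,b_k$. The full integrand is thus $\tau_k-b_k$ times a function of $L_1,\dots,L_k$. Its expectation is zero, because $\tau_k-b_k$ is linear in $L_{k+1},\dots,L_{2N}$.

For the component $L_i$ there are three cases.

1. Some $\psi_{kj}$ is mixed. It stays mixed after multiplication by $s$, so both sides of (2.3) vanish.
2. All $\psi_{kj}$ are even. Then $B=\prod\Lambda_{b_k,\tau_k}(\psi_{kj})$ depends only on $L_1,\dots,L_{i-1}$. Gaussian integration by parts gives
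$$\Lambda(U_i\psi)=\mathbb E[U_i(L,FL)\,\phi B]=\mathbb E[U_i(L,FL+Z)\,\phi B]=c_i^{-1}\mathbb E[(\partial_i\phi)B],$$
as required.
3. Some $\psi_{kj}$ is odd. Then $\psi=s_{kj}$ with $k<i$. We have $\Lambda(L_ls_{kj})=\mathbb E[L_l\tau_k]$ and
$$\Lambda(S_ls_{kj})=M^{-1/2}\big(M\,\mathbb E[\tau_l\tau_k]+\delta_{kl}\big).$$
These are $M^{-1/2}$ times the covariances of $L_l$ and $S_l$ with $S_k$ in the Gaussian model of Section 3.1. There $U_i$ is uncorrelated with $S_k$, so both sides vanish.

*Step 3: a nearly Gaussian approximation.* By Lemma A.1(c), there are functions $\varphi_\alpha$ on $\mathbb R^p$ with finite $C^2$ norm and $\mathbb E_\gamma[\varphi_\alpha w^\beta]=\delta_{\alpha\beta}$ for $|\alpha|,|\beta|\le2p$. Put
$$h(b,\tau,w)=1+\sum_\alpha(\Lambda_{b,\tau}-\Lambda_{0,0})(w^\alpha)\,\varphi_\alpha(w).$$
If $\delta$ is small and $|b|,|\tau|\le\delta$, then $\frac12\le h\le2$, and $h\gamma$ is a probability density with moments $\Lambda_{b,\tau}$. In this range we also have $|h(b,\tau,w)-h(0,\tau,w)|\le Cb^2$.

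Let $\chi$ be smooth with bounded derivatives, with $|\chi|\le\delta$ and $\chi(\tau)=\tau$ for $|\tau|\le\delta/2$. Define the centered probability density
$$\nu_0=\gamma(L)\prod_{k,j}\gamma(w_{kj})\,h(0,\chi(\tau_k),w_{kj}).$$
The $w$-Hessian of $\log h(0,\chi(\tau),w)$ has norm at most $C\delta$, and its other second derivatives are at most $C_\delta$. Along a direction $\dot L$ we have $\sum_{k,j}\dot\tau_k^2=|F\dot L|^2$. Summing over the groups and using Cauchy–Schwarz gives
$$\|\nabla^2\log(\nu_0/\gamma)\|\le C\delta+C_\delta\big(\|F\|+\|F\|^2\big),$$
uniformly in $N$ and $M$.

Choose $\delta$, and then $\eta_0\le1$, so that this is at most $\varepsilon/2$ whenever $\|F\|\le\eta_0$. Use Lemma 3.1 to fix $N,F,\iota$ with $\|F\|\le\eta_0$ and $|G_\iota(1,\dots,1)|\ge e^{K+1}$. From now on only $M$ varies.

*Step 4: exact moments.* Let
$$\nu_1=\mathbf 1\{|L|\le M^{1/8}\}\,\gamma(L)\prod_{k,j}\gamma(w_{kj})\,h(b_k,\tau_k,w_{kj}).$$
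On the indicated event, $|b_k|,|\tau_k|\le M^{-3/8}$. Conditionally on such an $L$, and for large $M$, the ratio $\nu_1/\nu_0$ is a product of $NM$ independent factors. Each has mean one and variance at most $CM^{-3/2}$. Hence
$$\|\nu_1/\nu_0-1\|^2_{L^2(\nu_0)}\le\mathbb P(|L|>M^{1/8})+(1+CM^{-3/2})^{NM}-1\longrightarrow0.$$

On each monomial of degree at most $2p$, $\Lambda$ and $\nu_1$ differ by at most
$$C\,\mathbb E\big[(1+|L|)^{2p}\,\mathbf 1\{|L|>M^{1/8}\}\big].$$
This decays faster than every power of $M$. There are polynomially many monomials, so Lemma A.1(b) and the last two estimates give
$$|\Lambda(\psi)-\mathbb E_{\nu_0}\psi|\le o(1)\,\|\psi\|_{L^2(\nu_0)}\qquad\text{uniformly over }\psi\in\mathcal P_{2p}.$$

Represent $\Lambda-\mathbb E_{\nu_0}$ by an element of $\mathcal P_{2p}\subset L^2(\nu_0)$ and apply Lemma A.1(c). We obtain $a$ with $\|a\|_{C^2}=o(1)$ such that $\nu=(1+a)\nu_0$ has exactly the moments $\Lambda$. In particular, it has mass one. By (A.2), $\nu\in\mathcal C(\varepsilon)$ for large $M$.

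*Step 5: amplification.* Under $\nu_0$ and given $L$, the variables $\bar x_{kj}^2$ are independent, with mean one and bounded variance. Since $\nu\le2\nu_0$, each $v_k$ tends to one in $\nu$-probability. Thus $G\to G_\iota(1,\dots,1)$ in probability, and $\|G\|$ is bounded below.

The degree of $G$ is bounded independently of $M$. By (A.1), the negative parts of $\log|G|$ are uniformly integrable. Hence $\liminf\mathbb E_\nu\log|G|\ge K+1$, and any large $M$ will do. ∎

### B.3. Proof of Lemma 3.3

Take a module from Lemma 3.2 with $\nu\in\mathcal C(\varepsilon/2)$. The constant $K$ will be chosen below. We write $\nu[\cdot]$ for expectation under $\nu$.

*The link functions.* We claim that there are functions $a,a'$ on the enlarged module, with $C^2$ norms bounded in terms of $p$ alone, such that $aa'\equiv0$ and
$$\begin{aligned}
\nu[a\psi]&=\nu[q\psi],&\nu[a'\psi]&=\nu[T^\circ_\iota\psi]&&(\psi\in\mathcal P_p),\\
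\nu[q\psi]&=0,&\nu[aq\psi]&=\nu[\psi]&&(\psi\in\mathcal P_{p-1}).
\end{aligned}\tag{B.2}$$

Let $m\in\{p,p+1\}$ be even, and define the odd polynomial $R$ by $tR(t)=1-\mathrm{He}_m(t)/\mathrm{He}_m(0)$. Since $\mathbb E_\gamma[tR(t)]=1$, the difference $R(t)-t$ is a combination of the odd Hermite polynomials of degrees $3$ to $m-1$. By (3.4),
$$\nu[R(u)\psi]=\nu[u\psi]\quad(\deg\psi\le1),\qquad\nu[uR(u)\psi]=\nu[\psi]\quad(\deg\psi<p).$$
The same identities hold for each $z_l$.

It follows that $R(u)R(z_1)\cdots R(z_{p-1})$ satisfies both conditions on $a$. The condition involving $aq$ holds factor by factor. In the other condition, both sides vanish on a monomial $\psi\in\mathcal P_p$ unless $\psi$ is $z_1\cdots z_{p-1}$ times a monomial of degree at most one in the other variables, and then they agree. The same parity argument and $\nu[u]=0$ give $\nu[q\psi]=0$ on $\mathcal P_{p-1}$.

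This product has degree at most $p^2$. Its norm depends only on $p$, because $u$ has Gaussian moments up to order $2p$. Also $\|T^\circ_\iota\|=1$. Apply Lemma A.1(c) with $k=p^2\ge2p$ to these two polynomials, leaving out the coordinate $z_0$.

Multiply the resulting functions by $\chi_+(z_0)$ and $\chi_-(z_0)$, respectively. Here $\chi_\pm$ are smooth, have disjoint compact supports, and satisfy $\mathbb E_\gamma[\chi_\pm z^j]=\mathbb E_\gamma[z^j]$ for $j\le2p$. They exist because monomials are linearly independent on every interval. This proves the claim.

*The density.* Define
$$\pi=\prod_{g=1}^\ell\nu(X_g)\prod_{g=2}^\ell\big(1+\rho\,a(X_{g-1})\,a'(X_g)\big).$$
Each module occurs in at most two link factors. By (A.2), some $\rho=\rho(p,\varepsilon)$ makes the links positive and their total contribution to the Hessian at most $\varepsilon/2$. This $\rho$ does not depend on the module. We can therefore now choose $K$ so that $\nu[\log|\Gamma|]>\log4$.

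Since $\nu[a]=\nu[a']=\nu[aa']=0$, integrating out a module removes both adjacent links. Hence $\pi$ has mass one, lies in $\mathcal C(\varepsilon)$, and has the stated independence properties. For functions $\phi$ of $X_1,\dots,X_{g-1}$ and $k$ of $X_g$,
$$\mathbb E[\phi\,k]=\mathbb E[\phi]\,\nu[k]+\rho\,\mathbb E[\phi\,a(X_{g-1})]\,\nu[a'k].\tag{B.3}$$

*Calibration.* The first module has law $\nu$, so let $g\ge2$. Evaluate $a$ and $q$ at $X_{g-1}$. Let $\phi=\phi_0(X_1,\dots,X_{g-2})\,\phi_1(X_{g-1})$ be a monomial of degree at most $p$. We claim that
$$\mathbb E[\phi a]=\mathbb E[\phi q],\qquad\text{and if }\deg\phi<p,\quad\mathbb E[\phi a]=0,\quad\mathbb E[\phi aq]=\mathbb E[\phi].\tag{B.4}$$

For $g=2$ this is (B.2). For $g>2$, (B.3) and $aa'=0$ give
$$\mathbb E[\phi a]=\mathbb E[\phi_0]\,\nu[\phi_1q],$$
which vanishes if $\deg\phi<p$. In that case also $\mathbb E[\phi_0a(X_{g-2})]=0$, so $\mathbb E[\phi aq]$ and $\mathbb E[\phi]$ both equal $\mathbb E[\phi_0]\nu[\phi_1]$. Finally,
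$$\mathbb E[\phi q]-\mathbb E[\phi a]=\rho\,\mathbb E[\phi_0a(X_{g-2})]\,\nu[a'\phi_1q].$$
The first expectation on the right vanishes unless $\deg\phi_0=p$. Then $\phi_1=1$, and $\nu[a'q]=\nu[T^\circ_\iota q]=0$ because $T^\circ_\iota$ does not involve $z_1$. This proves (B.4).

Now test component $i$ of module $g$ against a monomial $\phi\psi$ of degree at most $p$, where $\psi$ depends on the first $i$ coordinates of $X_g$.

Suppose that $i\ne\iota$, and put $\Psi=T^\circ_i\psi-c_i^{-1}\partial_i\psi$. Then $\nu[\Psi]=0$, so $\mathbb E[\phi\Psi]=\rho\,\mathbb E[\phi a]\,\nu[a'\Psi]$. This vanishes unless $\deg\phi=p$. In that case $\psi=1$ and $\nu[a'\Psi]=\nu[T^\circ_\iota T^\circ_i]=0$.

Suppose that $i=\iota$. If $\psi=1$, then
$$\mathbb E[\phi(T^\circ_\iota-\rho q)]=\rho\,\mathbb E[\phi a]-\rho\,\mathbb E[\phi q]=0.$$
Otherwise $\deg\phi<p$, and (B.2)–(B.4) give
$$\mathbb E[(T^\circ_\iota-\rho q)\phi\psi]=(1-\rho^2)\,\mathbb E[\phi]\,\nu[T^\circ_\iota\psi]=(1-\rho^2)\,c_\iota^{-1}\,\mathbb E[\phi\,\partial_\iota\psi].$$
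This is (2.3) for the component (3.5), whose diagonal coefficient is $c_\iota/\sqrt{1-\rho^2}$. ∎

## Appendix C. Proof of Lemma 4.1

Write $\ell=\ell_p$, which is of order $n$, and put $\Gamma_g=\Gamma(X_g)$. Let $*$ denote coordinate $\iota$ of the first module of the chain.

*The typical sets.* By (A.1), $|\Gamma|$ has a finite negative moment. Since $\nu[\log|\Gamma/4|]>0$, there is $t>0$ with $\omega^2:=\nu[|\Gamma/4|^{-2t}]<1$. Applying Cauchy–Schwarz to the odd and even modules gives
$$\mathbb E\prod_{g\in J}|\Gamma_g/4|^{-t}\le\omega^{|J|}$$
for every interval $J$ of modules.

Inside the shell $\sqrt n/2\le|\theta|\le2\sqrt n$, define
$$A_0=\Big\{\prod_{g<\ell}|\Gamma_g/4|\ge1\Big\},\qquad A=\Big\{\prod_{g\in J}|\Gamma_g/4|\ge n^{-B}\text{ for all intervals }J\Big\},$$
where $B=4/t$. By concentration of $|\theta|$, the complement of the shell has exponentially small probability. Markov's inequality then shows that $\pi_n(A_0^c)$ is exponentially small. With a union bound over at most $n^2$ intervals, it also gives $\pi_n(A^c)\le1/n$ for large $n$.

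*Reduction to a line.* Let $T'$ be the map in use. Write $r'$ as $e^{-cn}\xi e_*$ plus an independent Gaussian vector, where $\xi\sim N(0,1)$, and condition on that vector. This fixes every $r_i'$ with $i\ne*$. It therefore fixes every coordinate of $\theta'$ before $I_p$.

Let $\theta,\tilde\theta$ be two possible candidates, both in $A_0$ for (a) or both in $A$ for (b). We will show that
$$|T'_*(\theta)-T'_*(\tilde\theta)|\le n^C2^{-\ell}.\tag{C.1}$$
For $c$ small, the right side is at most $e^{-3cn}$. The values of $\xi$ that lead into the typical set then lie in an interval of length $e^{-2cn}$, which proves the lemma.

Put $\Delta_g=T^\circ_\iota(X_g)-T^\circ_\iota(\tilde X_g)$. On the shell, $|\Delta_g|\le n^C$.

*The optimal map.* If $T'=T$, all other components of $T^\circ(X_g)$ and $T^\circ(\tilde X_g)$ agree. Equations (3.3) and (3.5) give $\Delta_{g+1}=\Gamma_g\Delta_g$. On $A_0$ this yields $|\Delta_1|\le4^{1-\ell}n^C$, and (C.1) follows.

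*Perturbed maps.* Let $\eta=n^{-C_0}$, and put
$$D_g=\max_{h\le g}|X_h-\tilde X_h|,\qquad\Delta_g^*=\max_{h\le g}|\Delta_h|.$$
The constants $C$ below do not depend on $C_0$.

For a coordinate $i$ of module $g$, the polynomial $T_i'-T_i$ differs between $\theta$ and $\tilde\theta$ by at most $n^C\eta D_g$. Thus $T^\circ(X_g)$ and $T^\circ(\tilde X_g)$ differ by at most $n^C\eta D_g$ outside component $\iota$.

The map $(T^\circ)^{-1}$ and the function $q$ are fixed polynomials, so they are $n^C$-Lipschitz on the balls involved. Hence $D_g\le n^C(\Delta_g^*+\eta D_g)$. For $C_0$ large, this gives $D_g\le n^C\Delta_g^*$.

Let $X^\sharp=(T^\circ)^{-1}\big(T^\circ(X_g)-\Delta_ge_\iota\big)$. By (3.3) and the preceding bounds,
$$\rho\,q(X_g)-\rho\,q(X^\sharp)=\Gamma_g\Delta_g,\qquad|q(X^\sharp)-q(\tilde X_g)|\le n^C\eta\,\Delta_g^*.$$
The equation for component $\iota$ of module $g+1$ now gives
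$$|\Delta_{g+1}-\Gamma_g\Delta_g|\le\eta'\big(\Delta_g^*+|\Delta_{g+1}|\big),\qquad\eta'=n^C\eta.\tag{C.2}$$
Choose $C_0$ so that $\eta'n^{2B}\le1/4$.

We show by induction that $|\Delta_{g+1}|\ge\frac12|\Gamma_g\Delta_g|$. If this holds at all earlier indices, the definition of $A$ gives
$$\Delta_g^*\le n^B|\Delta_g|\le n^{2B}|\Gamma_g\Delta_g|.$$
Then (C.2) yields $\frac54|\Delta_{g+1}|\ge\frac34|\Gamma_g\Delta_g|$, which completes the induction.

It follows that $|\Delta_1|\le n^B2^{1-\ell}|\Delta_\ell|\le n^C2^{-\ell}$. The left side of (C.1) is at most $(1+\eta')|\Delta_1|$, so (C.1) holds. ∎
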